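\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\fm}{\mathfrak m}
\DeclareMathOperator{\dist}{dist}

\title{Sub-game perfect strategies under model uncertainty with compact control sets: the dimension of the exceptional set, with an application to mean-variance portfolio selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
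\maketitle

\noindent\textsc{Abstract}: We study the existence of Markovian sub-game perfect strategies for time-inconsistent adaptive robust control in discrete time and finite horizon. The control set is a compact subset of $\R^k$, and the transition kernels need be neither equivalent nor setwise continuous in the control. We assume that the law of the noise is continuous in the unknown parameter in total variation, and that the criterion is a continuous function of expectations of uniformly integrable payoffs. Existence may then fail, and we find how large the set of failures can be. Suppose that the control acts in a Lipschitz way through one scalar variable, to which a polynomial in an absolutely continuous statistic of the noise is added. For a given initial state, at each step of the backward recursion, the exceptional polynomials form a set of Hausdorff dimension at most $k+1$, whatever the degree and the horizon. This bound is attained with continuous data. We also prove versions for several controlled variables and, under a stronger assumption on the dynamics, for strategies that are sub-game perfect at every state. Finally, in the log-normal market with an explicit moment estimator of the drift, no polynomial is needed: the mean-variance problem with weights in $[0,1]$ has a sub-game perfect pair on absorbing sets of states of full Lebesgue measure.

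\medskip\noindent\textsc{Keywords}: adaptive robust control, time inconsistency, sub-game perfect strategies, singular kernels, Hausdorff dimension, decoupling, mean-variance portfolio selection.

\medskip\noindent\textsc{MSC2020}: 93E20, 90C40, 91G10, 42B25, 28A78.

\section{Introduction}

This paper is about the existence of \textbf{sub-game perfect} strategies in time-inconsistent Markovian control problems with \textbf{model uncertainty} and a \textbf{continuum of controls}. It draws on three sources. The first is the adaptive robust formulation of \cite{BCCCJ}, in which nature picks the parameter from a recursively updated confidence region. The second is consistent planning \cite{Strotz,BM}, which was adapted to that formulation by Bielecki, Chen and Cialenco \cite{BCC}. The third is the harmonic analysis of averages along curves.

The main theorem of \cite{BCC}, Theorem 3.5 there, asserts that a sub-game perfect pair exists and that its value functions are lower semi-analytic. It assumes that the control set is finite and that all transition kernels are equivalent, and compact control sets are left for future work. The obstacle is inherent in adaptive control. One observation moves both the controlled state and the estimator, so the next state often lies on a curve, and different controls give different curves. The decisions of later selves enter the current objective through functions that jump at ties. The averages of these functions along the curves can be discontinuous in the control, and the current supremum need not be attained. In deterministic models this phenomenon goes back to \cite{PY}.

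Earlier work avoids the difficulty mainly in three ways.
\begin{itemize}
\item[1)] By assuming \emph{smoothing kernels}. Bayraktar and Han \cite{BH} obtain Borel Markov equilibria, without model uncertainty, when the kernel is setwise continuous in the control. This is the closest existence theorem that we know. A related assumption is used for infinite horizon in \cite{JN}. It excludes the curves just described.
\item[2)] By allowing \emph{memory}. The equilibria of continuous games of perfect information in \cite{Harris,HS} may depend on the whole history. Here that would include the past choices of nature, which the controller does not observe.
\item[3)] By finding \emph{explicit solutions}, as is done for several mean-variance problems in \cite{BC,BM}.
\end{itemize}

We keep both the Markovian strategies and the singular kernels, under the compactness, continuity and integrability assumptions (B1)--(B3) of Section~\ref{sec:model}. Since existence can fail, we ask how large the set of failures is. Let the controls lie in $\R^k$ and the states in $\R^N$. In each period we add a polynomial of degree at most $\ell$, in an absolutely continuous statistic of the noise, to the $q$ variables through which the control acts. This introduces no new randomness.

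If these variables are Lipschitz in the control and the initial state is given, then at each step of the backward recursion the exceptional polynomials have Hausdorff codimension at least $\ell-k$ (Theorem~\ref{thm:main}). For $q=1$ their dimension is thus at most $k+1$, however large $\ell$ is. If the state also acts only through these variables, in a locally Lipschitz way, then the strategies can be made sub-game perfect at every state, with codimension at least $\ell-N-k$. Both bounds are attained, the first one with continuous data (Propositions~\ref{prop:sharp1} and~\ref{prop:sharp2}). For a finite control set there are no exceptions. The strategies and value functions are Borel, and running rewards are allowed.

We then treat one fixed model with singular kernels. In the log-normal market of \cite{BCC}, with any compact set of portfolio weights and an explicit moment estimator of the drift, a sub-game perfect pair exists from almost every initial state (Theorem~\ref{thm:MV}). We do not settle the same question for the estimators used in \cite{BCC}. For those we need either finitely many weights or an added polynomial.

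The idea that an additive perturbation can regularize the averages of a merely measurable function comes from regularization by noise \cite{Davie,GG}, and the passage through open sets in Lemma~\ref{lem:cont} follows \cite{Davie}. Lemma~\ref{lem:decay} is a variant of known local smoothing and restricted projection estimates \cite{GGW,CGY,Zahl}. We derive the form that we need from the decoupling theorem of \cite{BDG}, by a rescaling argument of the kind introduced in \cite{PS}. Lemma~\ref{lem:parabola} is a differentiation theorem of the type that follows from the maximal theorems of \cite{Bourgain,MR}. We claim no novelty for these analytic techniques.

Section~\ref{sec:model} describes the control problem. Section~\ref{sec:SP} contains the existence theorem and the examples showing that it is sharp. The portfolio problem is treated in Section~\ref{sec:MV}, and Section~\ref{sec:end} lists open questions.

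\section{The control problem under model uncertainty}\label{sec:model}

Fix a horizon $T$ and put $\mathcal T'=\{0,\dots,T-1\}$. The state takes values in $E=\R^N$ and follows
\[
Y_{t+1}=\mathbf G_t(Y_t,a_t,Z_{t+1}),\qquad t\in\mathcal T',
\]
where $\mathbf G_t:E\times A\times\R^m\to E$ is Borel. In adaptive robust control, $Y=(X,C)$ consists of a controlled state and a statistic. At time $t$ the controller chooses $a_t\in A$. Nature then chooses $\theta$ in a region $\tau(t,Y_t)\subset\Theta$, and $Z_{t+1}$ is drawn from a law $\nu_\theta$. We write
\[
Q^{a,\theta}_{y,t}f=\int f(\mathbf G_t(y,a,z))\,\nu_\theta(dz).
\]

A \emph{pair} $(\varphi,\psi)$ consists of Borel maps $\varphi_t:E\to A$ and $\psi_t:E\to\Theta$ with $\psi_t(y)\in\tau(t,y)$. Its tail from time $t$ on is denoted by $(\varphi^t,\psi^t)$, and $\E^{\varphi,\psi}_{y,t}$ is the expectation that it generates from $Y_t=y$. The criterion at time $t$ is
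\[
J_t(y,\varphi^t,\psi^t)=\Phi_t\big(y,\varphi_t(y),\E^{\varphi,\psi}_{y,t}[H_t]\big),
\]
where $H_t$ is a Borel function of $(Y_{t+1},\dots,Y_T,a_{t+1},\dots,a_{T-1})$ with values in a Euclidean space. The following assumptions are in force throughout.
\begin{itemize}
\item[(B1)] The set $A\subset\R^k$ and the metric space $\Theta$ are nonempty and compact. Each $\tau(t,\cdot)$ is a Borel measurable correspondence with nonempty compact values.
\item[(B2)] The map $\theta\mapsto\nu_\theta$ is continuous in total variation.
\item[(B3)] The function $\Phi_t(y,a,v)$ is real-valued, Borel in $y$ and continuous in $(a,v)$. For each $t$ and $y$, the variable $H_t$ is uniformly integrable under the laws generated from $Y_t=y$ by all Borel Markovian strategies with values in $A$ and $\Theta$.
\end{itemize}
We fix a dense sequence $(\theta_i)_{i\ge1}$ in $\Theta$ and put $\bar\nu=\sum_i2^{-i}\nu_{\theta_i}$.

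\begin{example}
The criterion $\E[F(X_T)]+G(\E[X_T])$ of \cite{BCC}, with $F$ Borel and $G$ continuous, corresponds to $H_t=(F(X_T),X_T)$. The choice $F(x)=x-\gamma x^2$, $G(x)=\gamma x^2$ gives the mean-variance criterion. Running rewards that are continuous in the control, with any discounting, are obtained by putting the current reward into $\Phi_t$ and the later ones into $H_t$.
\end{example}

\begin{remark}
Some continuity is indispensable, although none is listed in \cite[Theorem 3.5]{BCC}. Take $T=1$, one control, $\tau=\Theta=[0,1]$, $X_1=Z_1\sim N(\theta,1)$, $C_1=0$, $F=0$ and $G(x)=x+1_{\{x\le0\}}$. All kernels are equivalent, but the infimum over $\theta$ is not attained, so no sub-game perfect pair exists.

On the other hand, equivalence of all kernels fails in Case I of the portfolio model of \cite{BCC}, where it is verified only for kernels that differ in $\theta$. On the event that the estimator is not projected, $C_{t+1}$ determines $Z_{t+1}$, and different controls place this event on essentially disjoint curves. For the same reason, setwise continuity in the control fails there when $A$ is infinite.
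\end{remark}

\subsection{Polynomial families of dynamics}

Let $\cP$ be the space of polynomials $\R\to\R^q$ of degree at most $\ell$, where $\ell\ge1$. We identify polynomials with their coefficients, so that $\cP=\R^{q(\ell+1)}$. Let $\zeta:\R^m\to\R$ be a Borel function whose law under every $\nu_\theta$ is absolutely continuous. We consider the dynamics
\begin{equation}\label{eq:family}
\mathbf G_t(y,a,z)=\Pi_t\big(y,z,\,\Gamma_t(y,a,z)+P_t(\zeta(z))\big),\qquad P_t\in\cP,
\end{equation}
where $\Gamma_t$, with values in $\R^q$, and $\Pi_t$, with values in $E$, are Borel. Assumption (B3) is required for every choice of $P_0,\dots,P_{T-1}$. We will use one of two conditions.
\begin{itemize}
\item[(L1)] For all $t,y,z$, the map $\Gamma_t(y,\cdot,z)$ is Lipschitz on $A$.
\item[(L2)] The maps $\Pi_t$ do not depend on $y$, and for all $t,z$ the map $\Gamma_t(\cdot,\cdot,z)$ is Lipschitz on bounded subsets of $E\times A$.
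\end{itemize}
The system $X_{t+1}=S(X_t,a_t,Z_{t+1})$, $C_{t+1}=R(t,C_t,Z_{t+1})$ of \cite{BCC} is the member $P_t=0$ of such a family. For (L1) one may take $\Gamma_t=S$ and $\Pi_t(y,z,u)=(u,R(t,c,z))$, which leaves the statistic unchanged. For (L2) one may take $\Gamma_t=(S,R)$ and $\Pi_t(y,z,u)=u$. Projections and other irregular operations can be placed in $\Pi_t$.

\section{Sub-game perfect strategies}\label{sec:SP}

Given a tail $(\varphi^{t+1},\psi^{t+1})$, we abbreviate
\[
\widehat J_t(y,a,\theta)=J_t\big(y,(a;\varphi^{t+1}),(\theta;\psi^{t+1})\big).
\]
This is the criterion when $(a,\theta)$ is used at time $t$ and the tail is used afterwards.

\begin{definition}\label{def:SP}
Let $D_t,\dots,D_{T-1}$ be Borel subsets of $E$, and let $D_T=E$. A tail $(\varphi^t,\psi^t)$ is \emph{sub-game perfect on} $(D_s)_{s\ge t}$ if the following hold for $t\le s<T$ and $y\in D_s$:
\begin{itemize}
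\item[(i)] $Q^{a,\theta}_{y,s}1_{D_{s+1}}=1$ for all $a\in A$ and $\theta\in\Theta$;
\item[(ii)] $\varphi_s(y)$ maximizes $a\mapsto\inf_{\theta\in\tau(s,y)}\widehat J_s(y,a,\theta)$ over $A$, and $\psi_s(y)$ attains this infimum for $a=\varphi_s(y)$.
\end{itemize}
If all $D_s$ equal $E$, the tail is \emph{sub-game perfect everywhere}.
\end{definition}

By (i) the sets are absorbing: no deviation of the controller or of nature leads out of them. A pair that is sub-game perfect everywhere satisfies \cite[Definition 3.1]{BCC}. The value functions $V_t=J_t(\cdot,\varphi^t,\psi^t)$ are Borel because the strategies are.

Fix a tail that is sub-game perfect on $(D_s)_{s>t}$; for $t=T-1$ it is empty. Let $\mathcal F$ be the countable family formed by the coordinates of the bounded Borel functions
\[
y'\mapsto\E^{\varphi,\psi}_{y',t+1}\big[H_t1_{\{|H_t|\le n\}}\big],\qquad n\ge1.
\]
This family does not depend on $\mathbf G_t$. Call a state $y$ \emph{regular} if, for all $f\in\mathcal F$ and all $i$,
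\begin{equation}\label{eq:regular}
a\mapsto Q^{a,\theta_i}_{y,t}f\ \text{ is continuous on }A,\qquad Q^{a,\theta_i}_{y,t}1_{E\setminus D_{t+1}}=0\ \text{ for all }a\in A.
\end{equation}
The next lemma is a max-min version of the selection step in \cite{BH}.

\begin{lemma}\label{lem:step}
If $D_t$ is a Borel set of regular states, then the tail extends to one that is sub-game perfect on $(D_s)_{s\ge t}$.
\end{lemma}

\begin{proof}
By (B2), for bounded $f$ the map $\theta\mapsto Q^{a,\theta}_{y,t}f$ is continuous uniformly in $a$. Hence, for $y\in D_t$, condition (i) holds and $Q^{a,\theta}_{y,t}f$ is jointly continuous in $(a,\theta)$ for each $f\in\mathcal F$. By the Markov property and (B3), each coordinate of the expectation of $H_t$ is a limit of such functions, uniformly in $(a,\theta)$. Thus $\widehat J_t$ is Borel in $y\in D_t$ and continuous in $(a,\theta)$.

We use the measurable maximum theorem \cite[Theorem 18.19]{AB}: a Carath\'eodory function, optimized over a measurable correspondence with nonempty compact values, has a measurable optimal value and a measurable optimizer. It shows that $\min_{\theta\in\tau(t,y)}\widehat J_t(y,a,\theta)$ is Borel in $y$. This minimum is continuous in $a$ by uniform continuity on $A\times\Theta$. The theorem now gives a Borel maximizer $\varphi_t$, and then a Borel minimizer $\psi_t$ of $\widehat J_t(y,\varphi_t(y),\cdot)$. Outside $D_t$ we use a constant control and any Borel selector of $\tau(t,\cdot)$.
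\end{proof}

\subsection{Averages along polynomial curves}

The \emph{spectrum} of a bounded function is the support of its distributional Fourier transform. The letter $C$ denotes constants that may change from line to line. Put $p_j=j(j+1)$.

We use the decoupling theorem of Bourgain, Demeter and Guth \cite{BDG}, in the form given by \cite[Theorem 1.2 and Lemma 3.6]{GLYZ}. Let $K$ be a power of two, and partition $[0,1]$ into $K$ intervals $J$ of equal length. Let $f_J$ be Schwartz functions on $\R^j$, where the spectrum of $f_J$ lies within distance $C_1K^{-j}$ of the arc $\{(v,v^2,\dots,v^j):v\in J\}$. Then, for every $\varepsilon>0$,
\begin{equation}\label{eq:dec}
\Big\|\sum_Jf_J\Big\|_{p_j}\le C(j,C_1,\varepsilon)\,K^\varepsilon\Big(\sum_J\|f_J\|_{p_j}^2\Big)^{1/2}.
\end{equation}
The same inequality holds for functions on $\R^{\ell+1}$ whose spectra are mapped into these neighborhoods by one linear surjection $\R^{\ell+1}\to\R^j$. To see this, change variables so that the surjection is a coordinate projection, apply \eqref{eq:dec} on slices, and use Minkowski's inequality.

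\begin{lemma}\label{lem:decay}
Let $p=p_\ell$ and $\eta<\ell$. Let $B$ be a bounded cube in the space of real polynomials of degree at most $\ell$, and let $B+\R$ be obtained from it by adding all constants. Suppose that $\lambda\ge1$, that $b:[0,1]\times\R\to\mathbb C$ is Borel with $|b|\le1$, and that every $b(s,\cdot)$ is continuous with spectrum in $\{\lambda/2\le|\omega|\le2\lambda\}$. Then $\mathcal Rb(P)=\int_0^1b(s,P(s))\,ds$ satisfies
\begin{equation}\label{eq:decay}
\int_B|\mathcal Rb|^p\,dP\le C\lambda^{-\eta},\qquad
\int_{B+\R}|\mathcal Rb|^p\,dP\le C\lambda^{-\eta}\|b\|_2^2,
\end{equation}
where $C$ depends only on $\ell$, $\eta$ and $B$.
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ and a multiple $n$ of $\ell!$ such that $\ell-\varepsilon p-\ell p/n\ge\eta$. For bounded $\lambda$ both estimates follow from $|\mathcal Rb(P)|^p\le\int_0^1|b(s,P(s))|^2ds$. So let $\lambda$ be large, and let $K$ be the power of two with $K^n\le\lambda/2<(2K)^n$.

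A smooth partition of unity in $\omega$, made of translates of one bump function, splits $b$ into at most $CK^\ell$ pieces. Each piece $b'$ satisfies $|b'|\le C$ and $\|b'\|_2\le\|b\|_2$. Its spectrum lies in an interval $I$ of length $\lambda K^{-\ell}$ containing a point $\omega_0$ with $|\omega_0|\ge\lambda/2$. Fix one piece.

Let $\chi$ be a Schwartz function on $\R^{\ell+1}$ with spectrum in the unit ball and with $|\chi|\ge1$ on $B$. For $0\le i\le n$, partition $[0,1]$ into intervals $J$ of length $K^{-i}$, and put
\[
f_J(P)=\frac{\chi(P)}{|J|}\int_Jb'(s,P(s))\,ds,\qquad
M_i(r)=K^{-i}\sum_{|J|=K^{-i}}\|f_J\|_r^r .
\]
Since $|f_J|\le C$, we have $M_i(r)\le CM_i(r')$ for $2\le r'\le r\le p$. The function $f_J$ is Schwartz, and its spectrum lies within distance one of $\{\omega(1,s,\dots,s^\ell):\omega\in I,\ s\in J\}$.

Let $J=[s_0,s_0+K^{-i}]$, and let $1\le j\le\ell$ satisfy $j(i+1)\le n$. Define a linear surjection $L:\R^{\ell+1}\to\R^j$ by
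\[
(Lx)_r=\omega_0^{-1}K^{ir}\sum_{h=0}^r\binom rh(-s_0)^{r-h}x_h,\qquad r=1,\dots,j.
\]
It sends $\omega(1,s,\dots,s^\ell)$ to $(\omega/\omega_0)(v,\dots,v^j)$, where $v=K^i(s-s_0)$. Moreover, $|\omega/\omega_0-1|\le2K^{-j}$ on $I$, and $\|L\|\le CK^{ij-n}\le CK^{-j}$. Hence \eqref{eq:dec} applies to $f_J=K^{-1}\sum f_{J'}$, where $J'$ runs over the $K$ subintervals of the next generation. Together with H\"older's inequality it gives
\[
M_i(p_j)\le CK^{\varepsilon p-p_j/2}M_{i+1}(p_j).
\]

We use this for $i=0,\dots,n-1$ with the nonincreasing degrees $j_i=\min\{\ell,\lfloor n/(i+1)\rfloor\}$. Here $j_0=\ell$, and
\[
\sum_{i=0}^{n-1}\frac{p_{j_i}}2=\sum_{i=0}^{n-1}\sum_{j=1}^{j_i}j=\sum_{j=1}^\ell j\cdot\frac nj=\ell n .
\]
By Jensen's inequality for $M_n(2)$, we obtain
\[
\int_B|\mathcal Rb'|^pdP\le M_0(p)\le CK^{\varepsilon pn-\ell n}\int\!\!\int_0^1|\chi(P)|^2|b'(s,P(s))|^2\,ds\,dP .
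\]
The last integral is at most $C$. If we replace $b'(s,u)$ by $b'(s,u+x)$ and integrate over $x\in\R$, that integral becomes $\|\chi\|_2^2\|b'\|_2^2$, while the left side becomes a positive multiple of the integral over $B+\R$. Summing the pieces costs a factor $CK^{\ell p}$. Since $K^n$ is comparable to $\lambda$, both estimates follow.
\end{proof}

By an affine change of $s$, the lemma holds with any bounded interval in place of $[0,1]$.

Fix a real Schwartz function $\vartheta$ on $\R$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For a bounded Borel function $b(z,u)$ on $\R^m\times\R^q$, let $S^i_jb$ be its convolution in $u_i$ with $2^j\vartheta(2^j\,\cdot)$. Put $S_j=S_j^1\cdots S_j^q$ and $\Delta_j=S_j-S_{j-1}$.

\begin{lemma}\label{lem:cont}
Let $\nu$ be a finite Borel measure on $\R^m$, let $\fm$ be a finite Borel measure on a Euclidean space with points $P$, and let $\Xi$ be a compact metric space. Let $U(P,\xi,z)\in\R^q$ be Borel, and continuous in $\xi\in\Xi$. For $p\ge1$ put
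\[
\cA b(P,\xi)=\int b(z,U(P,\xi,z))\,\nu(dz),\qquad \|f\|_*=\Big\|\sup_{\xi\in\Xi}|f(\cdot,\xi)|\Big\|_{L^p(\fm)} .
\]
Suppose that there are $C$, $\delta>0$ and $j_0$ such that
\begin{equation}\label{eq:dyadic}
\|\cA\Delta_jb\|_*\le C2^{-\delta j}\quad\text{for all }j\ge j_0\text{ and all Borel }b\text{ with }|b|\le1 .
\end{equation}
Then, for every bounded Borel $b$ and $\fm$-almost every $P$, we have $\cA S_jb(P,\cdot)\to\cA b(P,\cdot)$ uniformly on $\Xi$. In particular, for such $P$ the function $\cA b(P,\cdot)$ is continuous, and it vanishes identically if $b=0$ almost everywhere for $\nu\otimes du$.
\end{lemma}

\begin{proof}
Each $\cA S_jb(P,\cdot)$ is continuous. By \eqref{eq:dyadic}, these functions converge uniformly for almost every $P$. It remains to identify the limit at every $\xi$.

If $b$ is continuous and $0\le b\le1$, then $S_jb\to b$ pointwise and boundedly. Hence, for $j\ge j_0$,
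\[
\|\cA b\|_*\le\|\cA S_jb\|_*+\sum_{i>j}\|\cA\Delta_ib\|_*\le C2^{qj}\|b\|_{L^1(\nu\otimes du)}+C2^{-\delta j}.
\]
By monotone convergence, the resulting bound on $\|\cA b\|_*$ also holds for indicators of open sets. A Borel $\nu\otimes du$-null set $O$ lies in open sets of arbitrarily small measure. Letting first their measure tend to zero and then $j$ tend to infinity, we find that $\sup_\xi\cA1_O(P,\xi)=0$ for almost every $P$.

For a bounded Borel $b$, the set $O$ on which $S_jb$ does not converge to $b$ is Borel, and it is null by Lebesgue's differentiation theorem. Thus, for almost every $P$, dominated convergence gives $\cA S_jb(P,\xi)\to\cA b(P,\xi)$ for all $\xi$.
\end{proof}

A finite, compactly supported Borel measure will be called \emph{$\alpha$-dimensional} if it gives mass at most $Cr^\alpha$ to every ball of radius $r$.

\begin{proposition}\label{prop:avg}
Let $\Xi\subset\R^d$ be compact, and let $\Gamma:\Xi\times\R^m\to\R^q$ be Borel, and Lipschitz in $\xi$ for each $z$. Let $\zeta$ have an absolutely continuous law under a probability $\nu$. Let $\fm$ be an $\alpha$-dimensional measure on $\cP$ with $\alpha>\dim\cP-\ell+d$. Then, for every bounded Borel $b$ and $\fm$-almost every $P$, the function
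\[
\xi\mapsto\cA b(P,\xi)=\int b\big(z,\Gamma(\xi,z)+P(\zeta(z))\big)\,\nu(dz)
\]
is continuous on $\Xi$, and it vanishes identically if $b=0$ almost everywhere for $\nu\otimes du$.
\end{proposition}

\begin{proof}
Let $\rho$ be the density of $\zeta$, and let $L(z)$ be the Lipschitz constant of $\Gamma(\cdot,z)$. Restricting $\nu$ to $\{|\zeta|+\rho(\zeta)+L\le n\}$ changes $\cA b$ by an amount that tends to zero uniformly as $n\to\infty$. We may therefore assume that $\nu$ is a finite measure for which $\zeta$, $\rho$ and $L$ are bounded. An affine change of $\zeta$ acts on $\cP$ as a linear isomorphism, so we may also assume that $0\le\zeta\le1$. We verify \eqref{eq:dyadic} with $p=p_\ell$.

Let $|b|\le1$. Then $\Delta_jb$ is the sum over $i=1,\dots,q$ of
\[
b_i=S_j^1\cdots S_j^{i-1}(S_j^i-S_{j-1}^i)S_{j-1}^{i+1}\cdots S_{j-1}^q\,b .
\]
Each $b_i$ is bounded by $C$, is $C2^j$-Lipschitz in $u$, and has spectrum in $\{2^{j-1}\le|\omega|\le2^{j+1}\}$ in the variable $u_i$. Put $f=\cA b_i$, and disintegrate $\nu$ as $\nu(dz\,|\,s)\rho(s)\,ds$ along $\zeta$. Fix $\xi$ and all components of $P$ except the $i$-th one, $P^i$. Then $f(P,\xi)=\mathcal R\tilde b(P^i)$, where
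\[
\tilde b(s,v)=\rho(s)\int b_i\big(z,\Gamma(\xi,z)+(P^1(s),\dots,v,\dots,P^q(s))\big)\,\nu(dz\,|\,s),
\]
with $v$ in position $i$. The function $\tilde b$ is bounded by $C$, and its spectrum in $v$ lies in the same set. Let $B\subset\cP$ be a cube containing the unit neighborhood of the support of $\fm$. Lemma~\ref{lem:decay} and Fubini's theorem give
\[
\int_B|f(P,\xi)|^p\,dP\le C2^{-\eta j}\qquad\text{for all }\xi\in\Xi,
\]
for any fixed $\eta<\ell$.

Choose $\eta<\ell$ and $\varepsilon>0$ with $(1+\varepsilon)(\dim\cP+d-\alpha)<\eta$, and put $r=2^{-(1+\varepsilon)j}$. Let $\Xi_r$ be an $r$-net in $\Xi$ with at most $Cr^{-d}$ points. Since $f$ is $C2^j$-Lipschitz in $(P,\xi)$,
\[
\sup_{\xi\in\Xi}|f(P,\xi)|^p\le C2^{-\varepsilon pj}+Cr^{-\dim\cP}\sum_{\xi\in\Xi_r}\int_{|P'-P|\le r}|f(P',\xi)|^p\,dP' .
\]
Integration with respect to $\fm$ yields $\|f\|_*^p\le C2^{-\varepsilon pj}+Cr^{\alpha-\dim\cP-d}2^{-\eta j}$. Both terms decay geometrically in $j$, so Lemma~\ref{lem:cont} applies.
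\end{proof}

\subsection{Existence and the dimension of the exceptional set}

For a family \eqref{eq:family} and an initial state $y_0$, define probabilities $\pi_t$ on $E$ as follows. Let $\pi_0=\delta_{y_0}$, and let $\pi_{t+1}$ be the image of $\pi_t\otimes\bar\nu\otimes N(0,I_q)$ under $\Pi_t$. They depend neither on the polynomials nor on any strategy. A tail is \emph{sub-game perfect from $y_0$} if it is sub-game perfect on sets $D_s$ with $\pi_s(D_s)=1$. For a whole pair this implies that $y_0\in D_0$. We can now state our main result.

\begin{theorem}\label{thm:main}
Assume (B1)--(B3).
\begin{itemize}
\item[(a)] If $A$ is finite, then for any Borel dynamics there is a pair that is sub-game perfect everywhere.
\end{itemize}
For the remaining statements, consider a family \eqref{eq:family}, and fix $t\in\mathcal T'$ and $P_{t+1},\dots,P_{T-1}$.
\begin{itemize}
\item[(b)] Under (L1), every tail $(\varphi^{t+1},\psi^{t+1})$ that is sub-game perfect from $y_0$ extends to a tail $(\varphi^t,\psi^t)$ with the same property, for all $P_t$ outside a set of Hausdorff dimension at most
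\[
\dim\cP-\ell+k .
\]
\item[(c)] Under (L2), every tail $(\varphi^{t+1},\psi^{t+1})$ that is sub-game perfect everywhere extends to a tail $(\varphi^t,\psi^t)$ with the same property, for all $P_t$ outside a set of Hausdorff dimension at most
\[
\dim\cP-\ell+N+k .
\]
\end{itemize}
For $q=1$ these bounds are $k+1$ and $N+k+1$. If $\ell>k$ in (b), or $\ell>N+k$ in (c), the exceptional sets are Lebesgue null. Choosing $P_{T-1},\dots,P_0$ outside them, in this order, gives a pair that is sub-game perfect from $y_0$, or everywhere, respectively.
\end{theorem}

\begin{proof}
(a) If $A$ is finite and $D_{t+1}=E$, then every state is regular. Apply Lemma~\ref{lem:step} for $t=T-1,\dots,0$.

For (b) and (c), let $\mathcal I$ be the set of $(P,y)\in\cP\times E$ such that $y$ is not regular when $P_t=P$. The integrals in \eqref{eq:regular} are Borel in $(P,y,a)$. A function $g$ on the compact set $A$ is discontinuous exactly when
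\[
\exists n\ \forall n'\ \exists a,a'\in A:\quad|a-a'|<1/n',\quad|g(a)-g(a')|>1/n .
\]
Analytic sets are stable under projections, countable unions and countable intersections, so $\mathcal I$ is analytic. We use Frostman's lemma for analytic sets \cite[Appendix B]{BP}: an analytic set of Hausdorff dimension greater than $\alpha$ carries a nonzero $\alpha$-dimensional measure. It is therefore enough to find an analytic exceptional set that is null for every $\alpha$-dimensional $\fm$, whenever $\alpha$ exceeds the asserted bound. Fix such an $\fm$.

(b) Let $\mathcal B=\{P:\pi_t(\mathcal I_P)>0\}$, where $\mathcal I_P$ is the section of $\mathcal I$ at $P$. This set is analytic by the Kond\^o--Tugu\'e theorem \cite[Theorem 29.26]{Kechris}. Since $\pi_{t+1}(D_{t+1})=1$, for $\pi_t$-almost every $y$ the function
\[
(z,u)\mapsto1_{E\setminus D_{t+1}}(\Pi_t(y,z,u))
\]
vanishes almost everywhere for $\bar\nu\otimes du$. Fix such a $y$. Apply Proposition~\ref{prop:avg} with $\Xi=A$, $\Gamma=\Gamma_t(y,\cdot,\cdot)$ and $\nu=\nu_{\theta_i}$, both to this function and to $f(\Pi_t(y,\cdot,\cdot))$ for $f\in\mathcal F$. These are countably many applications, so $y$ is regular for $\fm$-almost every $P$. Analytic sets are universally measurable, so Fubini's theorem gives $\fm(\mathcal B)=0$. For $P\notin\mathcal B$, the regular states contain a Borel set $D_t$ with $\pi_t(D_t)=1$, and Lemma~\ref{lem:step} applies.

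(c) Let $\mathcal B$ be the projection of $\mathcal I$ on $\cP$, which is analytic. Apply Proposition~\ref{prop:avg} with $\Xi=[-n,n]^N\times A$, $\Gamma=\Gamma_t$, $\nu=\nu_{\theta_i}$ and $b=f\circ\Pi_t$, for all $n$, $i$ and $f\in\mathcal F$. This gives $\fm(\mathcal B)=0$. For $P\notin\mathcal B$, Lemma~\ref{lem:step} applies with $D_t=E$.
\end{proof}

\begin{remark}
The exceptional set may depend on the criterion, on the later polynomials and on the tail, and in (b) on $y_0$. For $q=1$, its intersection with \emph{any} $(k+2)$-dimensional smooth submanifold of $\cP$ is null in that submanifold in case (b).
\end{remark}

\subsection{Sharpness of the bounds}

We use Kahane's Besicovitch set \cite{Kahane}. Let $\mathcal C=\{\sum_{i\ge1}e_i4^{-i}:e_i\in\{0,1\}\}\subset[0,1/3]$, and put
\[
\mathcal K=\{(-x,\,x+2x'):x,x'\in\mathcal C\},\qquad
\mathcal N=\{(s,\beta_0+\beta_1s):s\in[0,1],\ (\beta_0,\beta_1)\in\mathcal K\}.
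\]
Expansion in base four shows that every slope $\beta_1\in[0,1]$ occurs in $\mathcal K$, and that it determines $\beta_0$ unless it is a dyadic rational. The vertical sections of the compact set $\mathcal N$ are the linear images $\{-(1-s)x+2sx'\}$ of the four-corner Cantor set $\mathcal C\times\mathcal C$. Almost every projection of that set has zero length, so $\mathcal N$ has zero area.

In both examples $q=1$, $A=[-1,1]^k$, $\zeta(z)=z$, and the noise is uniform on $[0,1]$ for every $\theta$. We write $a=(a^1,\dots,a^k)$ and
\[
\Gamma^0(a,z)=a^1+z/3+\sum_{j=2}^ka^jz^j .
\]
Let $\mathcal O_d$ be the $(d+1)$-dimensional set of polynomials $P(z)=\sum_{j=0}^dc_jz^j$ with all $|c_j|<1/3$. Given $P\in\mathcal O_d$ with $d\ge k$, put $\beta_1=1/3+c_1$ and choose $\beta_0$ with $(\beta_0,\beta_1)\in\mathcal K$. Then $a_*=(\beta_0-c_0,-c_2,\dots,-c_k)$ is an interior point of $A$. For small $\delta$ we put $a_\delta=a_*+(\delta,0,\dots,0)$.

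\begin{proposition}\label{prop:sharp1}
Let $k\ge1$ and $N\ge2$. There is a family satisfying (L1) and (L2), with $T=q=1$ and a bounded Borel terminal payoff, that has the following properties. No pair is sub-game perfect from $y_0=0$ if $P_0\in\mathcal O_k$. No pair is sub-game perfect everywhere if $P_0\in\mathcal O_{N+k}$.
\end{proposition}

\begin{proof}
Let $\Gamma_0(y,a,z)=\Gamma^0(a,z)+\sum_{j=1}^Ny^jz^{k+j}$, where $y^j$ are the coordinates of $y$, and let $\Pi_0(y,z,u)=(z,u,0,\dots,0)$. The criterion is the expectation of
\[
F=\exp(-\dist(\cdot,\mathcal N))\,1_{\R^2\setminus\mathcal N},
\]
evaluated at the first two coordinates of $Y_1$.

Let $P_0\in\mathcal O_{N+k}$, and consider the state $y=(-c_{k+1},\dots,-c_{k+N})$, which is $0$ when $P_0\in\mathcal O_k$. Under $a_\delta$, the first two coordinates of $Y_1$ are $(Z_1,\beta_0+\delta+\beta_1Z_1)$. This point is within distance $|\delta|$ of $\mathcal N$. By Fubini's theorem, for almost every $\delta$ it lies outside $\mathcal N$ almost surely. Hence the supremum of the criterion over $A$ is $1$. It is not attained, because $F<1$.
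\end{proof}

Thus neither the dimension bounds nor the conditions $\ell>k$ and $\ell>N+k$ can be improved. The next example has continuous data, so that the failure is due to time inconsistency.

\begin{proposition}\label{prop:sharp2}
For every $k\ge1$ there is a family satisfying (L1), with $T=3$, $N=2$, $q=1$, polynomial $\Pi_t$, $\Gamma_t$, $H_t$ and continuous $\Phi_t$, that has the following property. If $P_1\in\mathcal O_k$ and $1/3+c_1$ is not a dyadic rational, then no pair is sub-game perfect on sets $(D_s)$ with $D_0\ne\emptyset$. This includes $P_1=0$.
\end{proposition}

\begin{proof}
Choose $r_j\downarrow0$, strictly decreasing, such that $\{\dist(\cdot,\mathcal N)\le r_{j+1}\}$ has area at most $r_j/j$. Let $\chi$ be a bounded continuous function of $\dist(\cdot,\mathcal N)$ that has sign $(-1)^j$ when this distance lies in $(r_{j+1},r_j)$. The dynamics are
\[
Y_1=(Z_1,0),\qquad Y_2=(Z_2,U),\qquad Y_3=Y_2,\qquad\text{where }U=\Gamma^0(a_1,Z_2)+P_1(Z_2).
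\]
With $e(y)=y^1-1/2$, the criteria are $J_0=0$, $J_2=\chi(y)a_2^1$ and
\[
J_1=e(y)\,\E[a_2^1]-\min_{(\beta_0',\beta_1')\in\mathcal K}\E\big[(U-\beta_0'-\beta_1'Z_2)^2\big].
\]
This is a continuous function of $y$ and of the expectation of $H_1=(a_2^1,U,UZ_2,U^2)$.

Suppose that a pair as in the statement exists. Then $D_1$ contains $(z,0)$ for almost every $z\in[0,1]$, and so it contains states with either sign of $e(y)$. From such a state we have $Y_2\in D_2$ almost surely under every control. Thus $a_2^1=\operatorname{sign}\chi(Y_2)$ almost surely on $\{\chi(Y_2)\ne0\}$.

For large $j$ and $0<\delta<r_j$, the control $a_\delta$ gives $\dist(Y_2,\mathcal N)<r_j$. By Fubini's theorem, for some such $\delta$ the probability that $\dist(Y_2,\mathcal N)\le r_{j+1}$ is at most $1/j$. Then $|\E[a_2^1]-(-1)^j|\le2/j$, and the minimum in $J_1$ is at most $\delta^2$. Hence the supremum of $J_1$ over $A$ is $|e(y)|$.

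The minimum in $J_1$ vanishes only at $a_*$, because $\beta_1$ determines $\beta_0$. So, if $e(y)\ne0$, the supremum is attained only if $\E[a_2^1]=\operatorname{sign}e(y)$ under $a_*$. That expectation does not depend on $y$, so this cannot hold for both signs.
\end{proof}

\section{Mean-variance portfolio selection with a compact set of weights}\label{sec:MV}

We take the market of \cite[Section 4]{BCC}. The bank account has gross return $\varrho=1+r>0$, and the stock has gross return $e^{Z}$. The fraction of wealth held in the stock belongs to a compact set $A\subset\R$, for instance $[0,1]$. Thus
\begin{equation}\label{eq:wealth}
W_{t+1}=W_t\big(\varrho+a_t(e^{Z_{t+1}}-\varrho)\big).
\end{equation}
Here $\nu_\theta=N(\mu,\sigma^2)$, and $\theta=(\mu,\sigma^2)$ ranges over a compact set $\Theta\subset\R\times(0,\infty)$. The criterion is $\E[W_T]-\gamma\operatorname{Var}(W_T)$, and the regions $\tau$ are subject only to (B1).

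Assumption (B2) follows from Scheff\'e's lemma. The fourth moment of $W_T$ is bounded uniformly over strategies, also when polynomials in $Z_{t+1}$ are added to \eqref{eq:wealth}. Hence (B3) holds with $H_t=(W_T,W_T^2)$.

\smallskip\noindent\textit{\textbf{Arbitrary recursive estimators.}} The first result covers both cases of \cite{BCC}, namely unknown $\mu$, and unknown $\mu$ and $\sigma$, with the projected estimators used there.

\begin{corollary}
Let $C_{t+1}=R(t,C_t,Z_{t+1})$ with $R$ Borel. If $A$ is finite, there is a pair that is sub-game perfect everywhere. If $A$ is compact, fix $y_0$ and add to \eqref{eq:wealth} a cash flow $P_t(Z_{t+1})$, a polynomial of degree at most $\ell$, where $\ell\ge2$. Then a pair that is sub-game perfect from $y_0$ exists when $P_{T-1},\dots,P_0$ are chosen in this order, each outside a set of Hausdorff dimension at most two.
\end{corollary}

\begin{proof}
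Apply Theorem~\ref{thm:main}(a) and (b), with $k=q=1$, $\zeta(z)=z$ and $\Pi_t(y,z,u)=(u,R(t,c,z))$.
\end{proof}

\noindent\textit{\textbf{A moment estimator.}} We now keep \eqref{eq:wealth} unchanged and use the statistic
\begin{equation}\label{eq:stat}
C_{t+1}=(1-\kappa_t)C_t+\kappa_te^{Z_{t+1}/2},\qquad0<\kappa_t<1.
\end{equation}
Suppose that $n_0\ge1$ returns are observed before trading starts, and take $\kappa_t=1/(n_0+t+1)$. Then $C_t$ is the sample mean of $e^{Z/2}$. For known $\sigma$, the statistic $2\log C_t-\sigma^2/4$ is a consistent and asymptotically normal estimator of $\mu$. Its asymptotic variance is $4(e^{\sigma^2/4}-1)$, against $\sigma^2$ for the sample mean of $Z$. For the value $\sigma=0.0166$ used in \cite{BCC}, the relative difference is below $4\cdot10^{-5}$.

At nonzero wealth, the kernels belonging to distinct controls are mutually singular. However, they are carried by parabolas whose three coefficients are supplied by the state and the control. This takes the place of the added polynomial. The riskless control, for which the parabola degenerates, requires an additional argument.

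\begin{lemma}\label{lem:parabola}
Let $b$ be a bounded Borel function on $\R^2$. For almost every $(x,v)\in\R^2$ and every $\rho\in L^1(\R)$, the function
\[
\xi\mapsto\int b\big(s,\,x+\xi((s-v)^2-\varrho)\big)\,\rho(s)\,ds
\]
is continuous on $\R$, and it vanishes identically if $b=0$ almost everywhere.
\end{lemma}

\begin{proof}
By approximation in $L^1$, it is enough to treat $\rho=1_J$ for a bounded interval $J$ with rational endpoints. Denote the resulting integral by $\cA b(x,v,\xi)$. The assertions are local, so we may assume that $v$ ranges over a bounded interval, that $|b|\le1$, and that $b$ has bounded support. Put $I_i=\{2^{-i}\le|\xi|\le2^{1-i}\}$ for $i\in\mathbb Z$. We claim that
\begin{equation}\label{eq:block}
\iint\sup_{\xi\in I_i}|\cA\Delta_{i+j}b|^6\,dx\,dv\le C2^{-j/2}\|\Delta_{i+j}b\|_2^2,\qquad i\in\mathbb Z,\ j\ge1 .
\end{equation}

Rescaling $x$, $\xi$ and the second argument of $b$ by $2^i$ reduces the claim to $i=0$. On $I_0$, the map from $(x,v,\xi)$ to the coefficients $(x+\xi(v^2-\varrho),-2\xi v,\xi)$ is injective and has Jacobian of modulus $2|\xi|\ge2$. Its last two components are bounded. Put $f=\cA\Delta_jb$. Lemma~\ref{lem:decay}, with $\ell=2$ and $\eta=3/2$, gives
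\[
\iint\!\!\int_{I_0}|f|^6\,d\xi\,dx\,dv\le C2^{-3j/2}\|\Delta_jb\|_2^2 .
\]
The same bound holds for $2^{-j}\partial_\xi f$. Indeed, this function is a combination of $\cA(s^h2^{-j}\partial_u\Delta_jb)$, $h=0,1,2$, with coefficients that are bounded functions of $v$. By Bernstein's inequality, $2^{-j}\partial_u\Delta_jb$ is bounded by $C$ and has $L^2$ norm at most $C\|\Delta_jb\|_2$. Now \eqref{eq:block} follows from H\"older's inequality and
\[
\sup_{I_0}|f|^6\le\int_{I_0}|f|^6\,d\xi+6\int_{I_0}|f|^5|\partial_\xi f|\,d\xi .
\]

If $x$ also ranges over a bounded interval and $i$ is fixed, the same argument with the first estimate in \eqref{eq:decay} proves \eqref{eq:dyadic} for $\Xi=I_i$ and $P=(x,v)$. By Lemma~\ref{lem:cont}, for almost every $(x,v)$ both assertions hold on $\R\setminus\{0\}$, and
\begin{equation}\label{eq:tail}
\sup_{I_i}|\cA b-\cA S_ib|\le\sum_{j\ge1}\sup_{I_i}|\cA\Delta_{i+j}b|,\qquad i\in\mathbb Z .
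\end{equation}

It remains to prove continuity at $\xi=0$, which also extends the second assertion to that point. Put $\mathcal M_j=(\sum_i\sup_{I_i}|\cA\Delta_{i+j}b|^6)^{1/6}$. By \eqref{eq:block} and Plancherel's theorem, $\|\mathcal M_j\|_6^6\le C2^{-j/2}\|b\|_2^2$. Hence $\sum_j\mathcal M_j<\infty$ almost everywhere. At such a point, the $j$-th term in \eqref{eq:tail} is at most $\mathcal M_j$ and tends to zero as $i\to\infty$. So the whole sum tends to zero.

Finally, almost every $x$ is a Lebesgue point of $b(s,\cdot)$ for almost every $s$. For such $x$ and $s$, we have $S_ib(s,x+u)\to b(s,x)$ uniformly in $|u|\le C2^{-i}$. Dominated convergence gives $\sup_{\xi\in I_i}|\cA S_ib(x,v,\xi)-\cA b(x,v,0)|\to0$, which completes the proof.
\end{proof}

\begin{theorem}\label{thm:MV}
Consider the system \eqref{eq:wealth}, \eqref{eq:stat} on $E=\R^2$, with any compact $A\subset\R$ and any regions satisfying (B1). For the mean-variance criterion, and for every other criterion satisfying (B3), there is a pair that is sub-game perfect on Borel sets $D_0,\dots,D_{T-1}$ of full Lebesgue measure.
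\end{theorem}

\begin{proof}
We argue by backward induction. Suppose that the tail from $t+1$ has been constructed, with $E\setminus D_{t+1}$ null. For $y=(w,c)$ put $x=\varrho w$, $v=(1-\kappa_t)c/\kappa_t$ and $\xi=wa$. Let $\rho_\theta$ be the density of $e^{Z/2}$ under $\nu_\theta$. The substitution $s=v+e^{z/2}$ gives
\[
Q^{a,\theta}_{y,t}f=\int f\big(x+\xi((s-v)^2-\varrho),\ \kappa_ts\big)\,\rho_\theta(s-v)\,ds .
\]
Apply Lemma~\ref{lem:parabola} to $b(s,u)=f(u,\kappa_ts)$, for $f\in\mathcal F$ and for $f=1_{E\setminus D_{t+1}}$. Since $(w,c)\mapsto(x,v)$ is a linear isomorphism, almost every state is regular. Choose a Borel set $D_t$ of regular states with null complement, and apply Lemma~\ref{lem:step}.
\end{proof}

When $C_0$ is computed from a preliminary sample, it has a density. Thus, for almost every initial wealth, the initial state belongs to $D_0$ with probability one.

\section{Concluding remarks and open questions}\label{sec:end}

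We have extended the existence theorem of \cite{BCC} to compact control sets and singular kernels, up to exceptional sets of dynamics for which we found sharp dimension bounds. We have also treated one fixed portfolio model from almost every initial state.

Three questions remain open. The first concerns the mean-variance problem with $A=[0,1]$, no added cash flow, and the estimators of \cite{BCC}. With the sample mean of $Z$, the transition curves are straight lines in suitable coordinates. This is the borderline geometry of Proposition~\ref{prop:sharp1}, and our estimates do not decide it. The second is whether, for continuous data, one polynomial can be used in all periods, since our proof varies $P_t$ while the later dynamics stay fixed. The third is uniqueness, which we have not addressed.

\end{document}
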